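\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\On}{\mathcal{O}(n)}
\newcommand{\Symn}{\mathcal{S}^{n\times n}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bp}{\bm{p}}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\bomega}{\bm{\omega}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Spectrally Constrained Optimization\\ via Smallest Eigenvalues}
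\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garner, Lerman and Zhang showed that minimizing a linear function of a symmetric
matrix, under linear inequalities on its ordered eigenvalues, reduces to a linear
program. Their proof cites a classical trace inequality which carries all of the
difficulty. We give a self-contained proof of a few lines. After one explicit matrix
is subtracted, the only estimate needed is that a quadratic form on the unit sphere
is at least its smallest eigenvalue. Their formula for projecting onto the constraint
set follows at once.
\end{abstract}

\section{Introduction}
Many requirements on a symmetric matrix, such as semidefiniteness or a prescribed
spectral gap, are linear in its ordered eigenvalues. Garner, Lerman and Zhang
\cite{GLZ} gathered these in the model
\begin{align}\label{eqn:SCO}\tag{SCO-Eig}
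\min&\; F(\bX)\\
\text{s.t.}&\; \bA\blambda(\bX)\le \bb \nonumber\\
&\; \bX\in\Symn. \nonumber
\end{align}
Here $\Symn$ is the space of real symmetric matrices of order $n$, the data are
$\bA\in\R^{m\times n}$ and $\bb\in\R^m$, and $\blambda(\bX)$ lists the eigenvalues
$\lambda_1(\bX)\ge\dots\ge\lambda_n(\bX)$. The feasible set need not be convex.
Nevertheless, their main result \cite[Theorem 5]{GLZ} gives a global minimizer for
every linear $F$, and its companion \cite[Theorem 6]{GLZ} gives a nearest feasible
point. Their two algorithms are built on these formulas. Our aim is to prove both
formulas, in full generality, from the spectral theorem alone.

\subsection{Literature Review}
The proofs in \cite{GLZ} invoke \cite[Theorem 2.1]{LWZL}. The part they need is
\begin{equation}\label{eqn:fan}
\Tr(\bS\bX)\ \ge\ \sum_{i=1}^n\lambda_i(\bS)\,\lambda_{n+1-i}(\bX),
\qquad \bS,\bX\in\Symn,
\end{equation}
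an inequality associated with von Neumann, Fan and Theobald \cite{vN,Fan,Theobald}.
Gowda \cite{Gowda} had earlier obtained both formulas for arbitrary constraints on the
eigenvalues, and Ito and Louren\c{c}o \cite[Proposition 3.3, Corollary 3.4]{IL} give a
short derivation. These two works take \eqref{eqn:fan}, in an equivalent form, as an
axiom and cite it in the matrix case. It cannot be bypassed: when the constraints fix
$\blambda(\bX)$, the main theorem states exactly that \eqref{eqn:fan} holds and is
attained. Complete proofs must therefore be compared by how they reach
\eqref{eqn:fan}. The principal routes are the following.

\begin{enumerate}
\item \emph{Permutations.} One reduces to commuting matrices, by Birkhoff's theorem
\cite{HW} or by a first-order condition on a compact orbit \cite{Lewis}, and then
applies the rearrangement inequality.

\item \emph{Partial sums.} One proves for each $k$ that any $k$ diagonal entries of a
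symmetric matrix add up to at least the sum of its $k$ smallest eigenvalues, and then
sums by parts. This is the route of \cite{LWZL}.

\item \emph{Nested projections.} One shifts $-\bS$ and $\bX$ to be semidefinite and
expands each as a non-negative combination of nested spectral projections. The trace
of a product of projections of ranks $k$ and $l$ is at most $\min\{k,l\}$, and these
$n^2$ bounds are summed back up; compare \cite{Grigorieff}.

\item \emph{Duality.} Anstreicher and Wolkowicz \cite{AW} attach matrix multipliers to
the orthogonality constraints on the eigenvectors. They show there is no duality gap by
reducing the dual problem to the dual of a linear assignment problem. Related
certificates appear in \cite{GBB}.
\end{enumerate}

\subsection{Contributions: A Proof with One Estimate}
The second and third routes are the simplest complete proofs we know. Each has two
stages: it proves an inequality for subspaces of every dimension, and then assembles
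\eqref{eqn:fan} from these special cases. Our proof has neither stage. It uses only the
one-dimensional bound $\bp^\top\bM\bp\ge\lambda_n(\bM)$ for unit vectors $\bp$, and it
consists of one definition, one sign check and one sum. The auxiliary numbers it
introduces cancel without being evaluated. Negative and repeated eigenvalues need no
special treatment.

The theorems are not new, and the ingredients have precedents. The closest is \cite{AW}:
our auxiliary matrix $\bZ$ is a multiplier of the kind used there. Its eigenvalues are
the classical dual prices of a sorted transportation problem, which go with the
north-west corner rule (see \cite{Hoffman}). Summing scalar bounds over an eigenbasis is
also how Klein's trace inequality is proved (see \cite{Carlen}). Our contribution is to
write $\bZ$ down at the outset and check it directly, which removes linear programming
duality, the assignment problem and the rearrangement inequality from the fourth route.

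\subsection{Organization}
Section \ref{sec:set} describes the feasible set and records the linear algebra we use.
Section \ref{sec:linear} proves the main theorem, Section \ref{sec:proj} deduces the
projection formula, and Section \ref{sec:conclusion} concludes. The Appendix, on which
nothing else depends, shows that the formulas produce every minimizer.

We follow the notation of \cite{GLZ}. Thus $\On$ is the orthogonal group,
$\Diag(\bm{x})$ is the diagonal matrix with entries $x_1,\dots,x_n$, and
$\langle\bC,\bX\rangle=\Tr(\bC^\top\bX)$, with norm $\|\cdot\|_F$.

\section{The Constraint Set and an Elementary Fact}\label{sec:set}
A symmetric matrix $\bX$ is feasible for \eqref{eqn:SCO} exactly when $\blambda(\bX)$
lies in the polyhedron
\[
\cC:=\{\blambda\in\R^n \;|\; \bA\blambda\le\bb,\ \lambda_1\ge\dots\ge\lambda_n\}.
\]
In particular, for any $\blambda\in\cC$ and $\bP\in\On$, the matrix
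$\bP\Diag(\lambda_n,\dots,\lambda_1)\bP^\top$ has eigenvalue vector $\blambda$ and is
feasible. We need only one further observation.

\begin{fact}\label{fact:basic}
Let $\bM=\bQ\Diag(\bm{\mu})\bQ^\top$ with $\bQ\in\On$, and let $\bp_1,\dots,\bp_n$ be an
orthonormal basis of $\R^n$. Then $\bp_i^\top\bM\bp_i\ge\min_j\mu_j$ for each $i$, and
$\sum_i\bp_i^\top\bM\bp_i=\sum_j\mu_j$.
\end{fact}

\begin{proof}
The number $\bp_i^\top\bM\bp_i=\sum_j\mu_j(\bQ^\top\bp_i)_j^2$ is a weighted average of
the $\mu_j$. Both sums in the second claim equal $\Tr\bM$.
\end{proof}

\section{Minimizing Linear Objective Functions}\label{sec:linear}
We first take $F(\bX)=\langle\bC,\bX\rangle$, where $\bC$ need not be symmetric:
\begin{equation}\label{eqn:linear}
\min\{\langle\bC,\bX\rangle \;|\; \bA\blambda(\bX)\le\bb,\ \bX\in\Symn\}.
\end{equation}

\begin{theorem}[{\cite[Theorem 5]{GLZ}}]\label{thm:linear}
Given $\bC\in\R^{n\times n}$, write $\frac12(\bC+\bC^\top)=\bP\Diag(\bomega)\bP^\top$
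with $\bP\in\On$ and $\omega_1\ge\dots\ge\omega_n$. If
\[
\blambda^*\in\argmin_{\blambda\in\cC}\ \sum_{i=1}^n\omega_i\lambda_{n+1-i},
\]
then $\bX^*=\bP\Diag(\lambda_n^*,\dots,\lambda_1^*)\bP^\top$ solves \eqref{eqn:linear}
globally.
\end{theorem}

\begin{proof}
Let $\bp_1,\dots,\bp_n$ be the columns of $\bP$, so that
$\langle\bC,\bX\rangle=\sum_i\omega_i\,\bp_i^\top\bX\bp_i$ for every $\bX\in\Symn$.
Write such an $\bX$ as $\bQ\Diag(\bm{x})\bQ^\top$ with $\bQ\in\On$ and
$x_1\le\dots\le x_n$. Define
\begin{equation}\label{eqn:Z}
\bZ:=\bQ\Diag(\bm{z})\bQ^\top,\qquad z_1:=0,\quad z_{j+1}:=z_j+\omega_j(x_{j+1}-x_j).
\end{equation}
For fixed $i$, the matrix $\omega_i\bX-\bZ$ has eigenvalues $\omega_ix_j-z_j$,
$j=1,\dots,n$. From $j$ to $j+1$ they change by
\[
(\omega_i-\omega_j)(x_{j+1}-x_j),
\]
which is $\le0$ for $j<i$ and $\ge0$ for $j\ge i$. So the smallest occurs at $j=i$, and
Fact \ref{fact:basic} gives
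\begin{equation}\label{eqn:key}
\bp_i^\top(\omega_i\bX-\bZ)\,\bp_i\ \ge\ \omega_ix_i-z_i .
\end{equation}
Sum over $i$. Since $\sum_i\bp_i^\top\bZ\bp_i=\sum_iz_i$, what remains is
\begin{equation}\label{eqn:bound}
\langle\bC,\bX\rangle\ \ge\ \sum_{i=1}^n\omega_ix_i
=\sum_{i=1}^n\omega_i\lambda_{n+1-i}(\bX).
\end{equation}
If $\bX$ is feasible, then $\blambda(\bX)\in\cC$, so the right-hand side is at least
$\sum_i\omega_i\lambda^*_{n+1-i}=\langle\bC,\bX^*\rangle$. Finally, $\bX^*$ is feasible
because $\blambda(\bX^*)=\blambda^*$.
\end{proof}

To see where \eqref{eqn:Z} comes from, try to minimize each term
$\omega_i\bp_i^\top\bX\bp_i$ separately over unit vectors. This loses too much, since
several $\bp_i$ may choose the same eigenvector of $\bX$. So we attach a price $z_j$ to
the $j$-th eigenvector. Every orthonormal basis collects the same total, $\Tr\bZ$. The
recursion makes $\bp_j$ indifferent between eigenvectors $j$ and $j+1$, and then
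eigenvector $i$ is a best choice for $\bp_i$.

\begin{example}
Let $\bomega=(2,0,-1)$ and $\bm{x}=(1,2,4)$. Then $\bm{z}=(0,2,2)$ and
\[
(\omega_ix_j-z_j)_{i,j}=
\begin{pmatrix} \bm{2}&2&6\\ 0&\bm{-2}&-2\\ -1&-4&\bm{-6}\end{pmatrix}.
\]
Each row attains its minimum on the diagonal. The three minima and $\Tr\bZ=4$ add up to
$-2=\sum_i\omega_ix_i$.
\end{example}

\begin{remark}\label{rem:value}
For every $\blambda\in\cC$, the matrix $\bP\Diag(\lambda_n,\dots,\lambda_1)\bP^\top$
gives equality in \eqref{eqn:bound}. Hence \eqref{eqn:linear} and the linear program
have the same infimum, including when they are infeasible or unbounded. The proof applies
equally to any set $\cC$ of non-increasing vectors.
\end{remark}

\begin{remark}
The Hermitian version in \cite[Remark 4.1]{GLZ}, with objective
$\operatorname{Re}\Tr(\bC^{\mathsf H}\bX)$, has the same proof. Take $\bP$ and $\bQ$
unitary, and use conjugate transposes and squared moduli.
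\end{remark}

\section{Projecting onto the Constraint Set}\label{sec:proj}
Next we seek a feasible matrix nearest to a given $\bY\in\R^{n\times n}$:
\begin{equation}\label{eqn:proj}
\min\left\{\tfrac12\|\bX-\bY\|_F^2 \;\middle|\;
\bA\blambda(\bX)\le\bb,\ \bX\in\Symn\right\}.
\end{equation}
As in \cite{GLZ,Gowda,IL}, it suffices to expand the square.

\begin{theorem}[{\cite[Theorem 6]{GLZ}}]\label{thm:proj}
Write $\frac12(\bY+\bY^\top)=\bP\Diag(\bomega)\bP^\top$ with $\bP\in\On$ and
$\omega_1\le\dots\le\omega_n$, and put $\bar{\bomega}:=(\omega_n,\dots,\omega_1)^\top$. If
\[
\blambda^*\in\argmin_{\blambda\in\cC}\ \tfrac12\|\blambda-\bar{\bomega}\|_2^2,
\]
then $\bX^*=\bP\Diag(\lambda_n^*,\dots,\lambda_1^*)\bP^\top$ solves \eqref{eqn:proj}
globally.
\end{theorem}

\begin{proof}
With $\bC=-\bY$, inequality \eqref{eqn:bound} reads
$-\langle\bY,\bX\rangle\ge-\bar{\bomega}^\top\blambda(\bX)$, and it is an equality at
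$\bX^*$. Since $\|\bX\|_F=\|\blambda(\bX)\|_2$, every $\bX\in\Symn$ satisfies
\begin{equation}\label{eqn:dist}
\|\bX-\bY\|_F^2\ \ge\
\|\blambda(\bX)-\bar{\bomega}\|_2^2+\|\bY\|_F^2-\|\bar{\bomega}\|_2^2,
\end{equation}
again with equality at $\bX^*$. The matrix $\bX^*$ is feasible, and among feasible
matrices it minimizes the right-hand side.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Both exact solution formulas for \eqref{eqn:SCO} come from one observation: a single
matrix $\bZ$ makes the $i$-th eigenvector of $\bX$ a lowest eigenvector of
$\omega_i\bX-\bZ$, for all $i$ at once. The trace inequality \eqref{eqn:fan} is obtained
along the way as \eqref{eqn:bound}. The partial-sum inequalities, from which it is usually
derived, are the special cases $\bomega=(1,\dots,1,0,\dots,0)$.

\section{Appendix}
\subsection{All Minimizers in Theorems \ref{thm:linear} and \ref{thm:proj}}
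The matrix $\bZ$ also yields Theobald's condition for equality \cite{Theobald}. We keep
the notation of the proof of Theorem \ref{thm:linear} and put
$\bS:=\frac12(\bC+\bC^\top)$.

\begin{proposition}\label{prop:equality}
Equality holds in \eqref{eqn:bound} if and only if some $\bU\in\On$ satisfies
$\bS=\bU\Diag(\bomega)\bU^\top$ and $\bX=\bU\Diag(\bm{x})\bU^\top$.
\end{proposition}

\begin{proof}
Such a $\bU$ clearly gives equality. Conversely, equality in \eqref{eqn:bound} forces
equality in \eqref{eqn:key} for every $i$. Then $\bp_i$ is an eigenvector of
$\omega_i\bX-\bZ$ for its smallest eigenvalue $\nu_i:=\omega_ix_i-z_i$, that is,
$\omega_i\bX\bp_i=\bZ\bp_i+\nu_i\bp_i$. Multiplying on the right by $\bp_i^\top$ and
summing gives
\[
\bX\bS=\bZ+\sum_{i=1}^n\nu_i\,\bp_i\bp_i^\top .
\]
The right-hand side is symmetric, so $\bX$ and $\bS$ commute. Choose $\bU\in\On$ with
$\bS=\bU\Diag(\bomega)\bU^\top$ and $\bX=\bU\Diag(\bm{y})\bU^\top$, where $\bm{y}$ is
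non-decreasing on each block of equal $\omega_i$. If $y_k>y_{k+1}$, then
$\omega_k>\omega_{k+1}$. Exchanging $y_k$ and $y_{k+1}$ would preserve the spectrum and
lower $\langle\bC,\bX\rangle$ by $(\omega_k-\omega_{k+1})(y_k-y_{k+1})>0$, contradicting
\eqref{eqn:bound}. Hence $\bm{y}=\bm{x}$.
\end{proof}

The bounds \eqref{eqn:bound} and \eqref{eqn:dist} are attained for every eigenvalue vector
in $\cC$. So any minimizer of \eqref{eqn:linear} or \eqref{eqn:proj} attains the
corresponding bound, and its eigenvalues solve the corresponding problem over $\cC$. By
Proposition \ref{prop:equality}, it equals $\bX^*$ for some admissible choice of $\bP$ and
$\blambda^*$.

\end{document}
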